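# Trading Delay for Cellular Capacity without Forecasts: Tight Bounds for Online WiFi Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed WiFi offloading saves cellular capacity by letting data wait for a WiFi contact. Lee, Yi, Chong and Jin showed that it benefits the provider and the users when the provider knows demand in advance. We determine how much of the saving can be guaranteed without that knowledge. Divisible requests arrive online, each revealing its deadline, its route through the cells and its WiFi contact probabilities. Capacity limits the expected traffic in each of $M$ cell–slot pairs. Suppose the provider must meet every deadline and may send $\beta$ times the cellular volume of a clairvoyant schedule. We prove that, in the worst case, it needs

$$(1+o(1))\,\frac{\ln M}{\ln\min\{\beta,\ln M\}}$$

times the clairvoyant capacity as $M,\beta\to\infty$, and $\Theta(\ln M)$ times for fixed $\beta>1$. A policy that solves one linear program per slot attains these bounds. In a single cell over a long horizon, the entire capacity gain from WiFi can be lost. In contrast, if contact times in a single cell have nonincreasing hazard rates, four times the capacity and twice the volume always suffice. We derive the consequences for revenue under volume pricing with uncapped iso-elastic demand.

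## I. Introduction

A cellular network is sized for its busiest moments, yet much of its traffic, such as backups and software updates, can wait. Delayed WiFi offloading exploits this. A request is given a deadline, and it uses the cellular network only if its user meets no WiFi access point in time. Measurements show that modest deadlines remove a large share of cellular traffic [2], [3].

Lee, Yi, Chong and Jin [1] asked what this is worth. They reduced the effect of offloading to two indicators: $\kappa_{\rm avg}$, the normalized total cellular traffic, and $\kappa_{\rm peak}$, the normalized peak. In their monopoly model, revenue and user surplus rise as $\kappa_{\rm peak}$ falls in a saturated network, and as $\kappa_{\rm avg}$ falls in an unsaturated one. On traces, the gain was comparable to that of an upgrade from 3G to 4G.

However, delay does not lower the peak by itself. Holding every request until its deadline minimizes total traffic, but deadlines can coincide. Sending early smooths the load, but spends capacity on data that WiFi might have carried for free. The right choice depends on requests that have not yet arrived. The provider in [1] knows its users' demand beforehand, so this difficulty does not arise there.

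In this paper, we remove that knowledge and compare an online provider with a clairvoyant one on both indicators at once. We keep the constraint of [1] on expected traffic, and assume that requests are divisible and fully described on arrival. Our main messages are as follows.

- **(a)** With $M$ cell–slot pairs and a volume allowance $\beta\to\infty$, the optimal capacity overhead is $(1+o(1))\ln M/\ln\min\{\beta,\ln M\}$. Thus the two indicators conflict online, and we find their trade-off including its leading constant.
- **(b)** With no limit on volume, the overhead is $(1+o(1))\ln M/\ln\ln M$, even in one cell. The best previous general guarantee that we know of is $O(\log M)$.
- **(c)** Suppose every request in a cell finds WiFi by its deadline with probability $1-\kappa$. As the horizon grows, the optimal overhead tends to exactly $1/\kappa$. In the worst case, no online policy then needs less capacity than one that ignores WiFi.
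- **(d)** In a single cell where contact times have nonincreasing hazard rates, the overhead is at most $4$. Under volume pricing with uncapped demand and the price sensitivity $\theta=1/2$ used in [1], the provider then keeps at least half of the clairvoyant revenue.

## II. Related Work

Lee et al. [2] and Balasubramanian et al. [3] measured the traffic that delayed offloading can remove, and Mehmeti and Spyropoulos [4] analyzed it with queueing models. Deng and Hou [5] studied online scheduling at the access points, including the effect of extra WiFi capacity. Their objective is the amount of offloaded data under unpredictable mobility. The closest formulation to ours is that of Azimi et al. [6], who minimize the cellular capacity needed by flows with deadlines and study offline, semi-online and online algorithms. Our question turns on a feature of offloading: the expected cellular size of a request shrinks while it waits, at a pace that differs between requests.

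When sizes do not change and there is one cell, earliest-deadline-first (EDF) needs no extra capacity [7]. If the optimal peak is also unknown, Bansal, Kimbrel and Pruhs [8] showed that the best ratio is $e$. For general sizes, one can treat each cell–slot pair as a machine and assign each request on arrival. The algorithm of Aspnes et al. [9] then gives overhead $O(\log M)$, and Azar, Naor and Rom [10] showed that this order is optimal for assignment on arrival. Kesselheim et al. [11] recently recovered and extended such bounds by a minimax method. Our provider need not fill a slot until it occurs, so neither the lower bound of [10] nor these algorithms settle its problem.

We borrow several ideas. Comparison under extra resources follows [12]. Our policy uses ascending market-clearing prices [13] and a primal–dual analysis [14]. Committing in installments proportional to the logarithmic growth of a price resembles one-way trading [15]. Our lower bounds adapt the nested adversary of [10].

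## III. Model

### A. Network and Traffic Model

There are $n$ cells and $T$ time slots. A *resource* $s$ is a cell–slot pair, and $M=nT$. A *day* is a finite set of requests. Request $j$ has a release slot $r_j$, a deadline $d_j$ and a volume $x_j>0$. For each $t\in[r_j,d_j]$, it specifies its user's cell and the probability $S_j(t)\in(0,1]$ that the user has met no WiFi from $r_j$ through $t$. The function $S_j$ is nonincreasing. In the notation of [1], $S_j(t)=1-e_j^{\,t-r_j}(r_j)$.

The resources that the user visits during $[r_j,d_j]$ are the *options* of $j$. For an option $s$ in slot $t$, put $a_j(s)=x_jS_j(t)$. A *schedule* splits each request into fractions $f_j(s)\ge0$ over its options, with $\sum_s f_j(s)=1$. The fraction $f_j(s)$ is sent on $s$ unless WiFi has already carried it. The expected load on $s$ is

$$L_s=\sum_j a_j(s)f_j(s).$$

The *peak* of a schedule is $\max_s L_s$, and its *volume* is $Y=\sum_sL_s$. In one cell, dividing these by $\sum_jx_j$ gives $\kappa_{\rm peak}$ and $\kappa_{\rm avg}$. The rule in [1] is the schedule that puts every request at its deadline.

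### B. Market Model

The market is used only in Section IV-D. We take volume pricing and iso-elastic utility from [1], without a cap on demand. The provider announces a price $p$ before the day. Request $j$ has utility $\gamma_jx_j^\theta$, where $\theta\in(0,1)$. It is billed $pS_j(d_j)x_j$, its expected bill if it waits until the deadline, however the provider schedules it. Its user therefore chooses

$$x_j(p)=\left(\frac{\theta\gamma_j}{pS_j(d_j)}\right)^{1/(1-\theta)}. \tag{1}$$

Revenue is the sum of the bills minus $\eta Y$, where $\eta\ge0$ is the unit network cost. The provider must meet all deadlines within its capacity on every possible day. A *clairvoyant* provider also sets its price in advance, but sees the whole day before scheduling.

## IV. Analysis of Online WiFi Offloading

### A. Assumptions and Definitions

**A1.** *Fluid traffic.* Requests are divisible, and capacity constrains the expected loads $L_s$.

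**A2.** *Information.* At the start of slot $t$, an online policy learns the full description of each request released in that slot. It then fixes the fractions for slot $t$. It knows nothing about later requests.

**Definition IV.1 (Overhead).** A *$(\rho,\beta)$-policy* is an online policy that takes a number $C>0$ and has the following guarantee. Whenever the day has a schedule with peak at most $C$ and volume $Y$, the policy produces a schedule with peak at most $\rho C$ and volume at most $\beta Y$. We allow $\beta=\infty$. Let $\rho^*(M,\beta)$ be the infimum of the $\rho$ for which every network with at most $M$ resources has a $(\rho,\beta)$-policy.

Choosing $C$ requires no forecast, since the provider sets it to its actual capacity divided by $\rho$. Randomization does not help: the expected fractions of a randomized policy form a deterministic policy whose peak and volume are at most the expected ones. We therefore consider deterministic policies.

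### B. General Mobility

Our policy also handles delay disutility, which [1] lists as future work. Let $g_j(s)\ge0$ be the disutility of scheduling all of $j$ on $s$, measured in units of cellular volume and revealed on release. The *cost* of a schedule is $Y+\sum_{j,s}g_j(s)f_j(s)$. Everywhere except in the policy and Proposition IV.1, we take $g=0$.

**The installment policy.** Fix $K>1$, $B>1$ and $H>0$. Each resource has an internal price $\pi_s$, initially $1$. Write

$$P_j(s,\pi)=g_j(s)+a_j(s)\pi_s .$$

Each request carries four variables.

| Variable | Meaning | Value at release |
|---|---|---|
| $\mu_j$ | pending mass | $1$ |
| $z_j(s)$ | revocable plan for the pending mass | $0$ |
| $u_j$ | current quote | $0$ |
| $w_j$ | ceiling on the quote | $\infty$ |

A request is *live* while $\mu_j>0$. It is *new* in its release slot and *old* afterwards. A resource is *open* until its slot ends. To *book* an amount of $j$ on $s$ is to reserve that fraction irrevocably. Each slot has four stages.

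1. **Plan.** Over the live requests and their open options, solve
$$\begin{aligned}\min_{z',o\ge0}\quad&\sum_{j,s}P_j(s,\pi)z'_j(s)+\sum_{j\text{ old}}w_jo_j\\ \text{s.t.}\quad&\sum_sz'_j(s)+o_j=\mu_j\ \ \forall j,\qquad \sum_ja_j(s)z'_j(s)\le BC\ \ \forall s,\end{aligned}\tag{2}$$
with $o_j=0$ for new requests. Let $\lambda_s\ge0$ be optimal multipliers of the capacity constraints, with $\lambda_s=0$ on closed resources. Put
$$\pi'=\pi+\lambda,\qquad u'_j=\min\Big\{w_j,\ \min_{s\text{ open option}}P_j(s,\pi')\Big\}.$$

2. **Book installments.** For each old live $j$ and each $s$, book $z_j(s)\log_K(u'_j/u_j)$ on $s$. This uses the *previous* plan and does not reduce $\mu_j$. For each new $j$, set $w_j=Ku'_j$ permanently. Then replace $(\pi,u,z,\mu)$ by $(\pi',u',z',\mu-o)$.

3. **Clear.** For each resource $s$ of the current slot:
   - *Planned mass.* For each $j$, book $z_j(s)$ on $s$, subtract it from $\mu_j$, and set $z_j(s)=0$.
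   - *Standby.* Take the live requests that have option $s$ and satisfy $w_j>g_j(s)+a_j(s)$, in decreasing order of $(w_j-g_j(s))/a_j(s)$. Book their pending mass on $s$ until it is exhausted or has added load $HC$. Subtract each booked amount $y_j(s)$ from $\mu_j$, and scale $z_j$ down in proportion.

4. **Send.** For each resource $s$ of the current slot and each $j$, let $f_j(s)$ be the total booked for $j$ on $s$, or the unsent fraction of $j$ if that is smaller.

**Proposition IV.1 (Guarantee of the Installment Policy).** *Let $\delta=1-1/B-K/H>0$. If the day has a schedule with peak at most $C$ and cost $Z$, then the policy completes every request by its deadline, with cost at most $(K/\delta)Z$ and peak at most*

$$\Big[B+H+B\log_K\Big(1+\frac{Z}{\delta C}\Big)\Big]\,C .$$

*This holds for arbitrary positive coefficients $a_j(s)$.*

**Proposition IV.2 (Hard Days).**

*(i) Let $E,F,m\ge1$ be integers, and let $1\le G_1\le\dots\le G_m$ satisfy $G_i\le E(1+E/F)^{i-1}$. There is a finite set of single-cell days with $(E+F)^m$ slots and all $S_j(d_j)\in\{1/G_1,\dots,1/G_m\}$, each having a schedule of peak at most $1$. Any online policy that serves all these days with peak at most $\rho$ satisfies*

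$$\rho\ \ge\ \frac{m}{1+\sum_{i=1}^m(1+E/F)^i/G_i}. \tag{3}$$

*(ii) Let $m\ge1$ and $F\ge2$ be integers. With $m^2F^m$ cells and $m+1$ slots, every $(\rho,\beta)$-policy satisfies*

$$\rho\ \ge\ m-1-\frac{(m+1)\min\{m,\beta\}}{F}. \tag{4}$$

**Theorem IV.1 (Capacity–Volume Trade-off).** *Let $M\to\infty$.*

*(i) If $\beta=\beta(M)\to\infty$, with $\beta=\infty$ allowed, then*

$$\rho^*(M,\beta)=(1+o(1))\,\frac{\ln M}{\ln\min\{\beta,\ln M\}} .$$

*(ii) For fixed $\beta\in(1,\infty)$, $\rho^*(M,\beta)=\Theta(\ln M)$.*

*(iii) Overhead $(1-o(1))\ln M/\ln\ln M$ is necessary even with one cell and $\beta=\infty$.*

All proofs are in the Appendix. The mechanism is as follows. Standby capacity removes the mass that is most expensive to keep, and this holds all prices within a range of order $M/\delta$. A request is forced out of the plan only when its quote has grown by a factor $K$. By then its installments cover the mass that leaves. A resource takes at most $BC$ of installments each time its own price grows by a factor $K$, and hence about $BC\log_KM$ in all.

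A larger $K$ means fewer installments, but more standby capacity and more data sent early that WiFi might have carried. The lower bounds show that this trade-off cannot be avoided.

### C. A Single Cell

Like the analysis in [1], we now consider one cell. For $\kappa\in(0,1]$, let $\rho_1(T,\kappa)$ be the optimal overhead, with $\beta=\infty$, over days with $T$ slots in which every $S_j(d_j)\ge\kappa$.

**Theorem IV.2 (Loss of the Offloading Gain).**

*(i) $\rho_1(T,\kappa)\le1/\kappa$, by a policy that ignores WiFi.*

*(ii) $\lim_{T\to\infty}\rho_1(T,\kappa)=1/\kappa$. This remains true if every request has $S_j(d_j)=\kappa$.*

*(iii) $\rho_1(T,\kappa)=\Theta(\min\{1/\kappa,\ \ln T/\ln\ln T\})$ for large $T$, uniformly in $\kappa$.*

On the hard days, users can meet WiFi only at their deadlines, like commuters who expect to be home just in time. Early service then forfeits the whole saving, and the provider cannot tell which requests will need it. The problem disappears if a longer wait never makes a contact more likely in the next slot.

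**Theorem IV.3 (Nonincreasing Hazard Rates).** *Consider single-cell days in which $S_j(t+1)/S_j(t)$ is nondecreasing in $t$ for every $j$. For every $\beta\in(1,\infty)$, there is a $\big(\beta^2/(\beta-1),\,\beta\big)$-policy for these days. In particular, there is a $(4,2)$-policy.*

The policy holds request $j$ until $S_j(t)\le\beta S_j(d_j)$, and then serves it by EDF. Deadlines and contact distributions may differ arbitrarily between requests. The condition covers mixtures of exponentials, shifted Pareto laws, and Weibull laws of shape at most one. These are common models for heavy-tailed gaps between contacts, such as those reported in [2].

### D. Volume Pricing

**Corollary IV.1 (Revenue without Forecasts).** *Consider the market of Section III-B with fixed $\theta$, and give the online and clairvoyant providers the same capacity.*

*(i) For any clairvoyant price and schedules, the online provider can earn on every day at least a fraction $\Omega((\ln\ln M/\ln M)^\theta)$ of the clairvoyant revenue. Every user keeps the same fraction of its net-utility. For $\eta=0$, this order is optimal.*

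*(ii) Under the conditions of Theorem IV.3 and with $\theta=1/2$, the fraction $1/2$ is attainable.*

*(iii) Let $\eta=0$, $\kappa\in(0,1)$ and $\varepsilon>0$. There is a finite set of single-cell days, with all $S_j(d_j)=\kappa$, on which the clairvoyant provider can earn $\kappa^{-\theta}R_0$ but every online provider earns at most $(1+\varepsilon)R_0$. Here $R_0$ is a revenue attainable online on the same day when users have no WiFi.*

Thus advance knowledge of demand can account for essentially all of the revenue that WiFi adds to a saturated network.

## V. Concluding Remark and Future Work

We have found the asymptotically exact capacity that delayed offloading requires without forecasts, as a function of the allowed cellular volume. In a single cell, the shape of the contact distribution is decisive. The same probability of offloading by the deadline can give constant overhead or no guaranteed capacity gain.

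The lower bounds are worst-case statements on large instances, and they do not predict the loss on a typical day. We also assume that routes and contact probabilities are known correctly on arrival, and we constrain expected rather than realized traffic. Eliciting this information from strategic users remains open. So does the single-cell trade-off for small $\beta$, since our lower bound in that range uses many cells.

## References

[1] J. Lee, Y. Yi, S. Chong and Y. Jin, "Economics of WiFi offloading: Trading delay for cellular capacity," arXiv:1207.6607, 2012.

[2] K. Lee, J. Lee, Y. Yi, I. Rhee and S. Chong, "Mobile data offloading: How much can WiFi deliver?" *ACM CoNEXT*, 2010.

[3] A. Balasubramanian, R. Mahajan and A. Venkataramani, "Augmenting mobile 3G using WiFi," *ACM MobiSys*, 2010.

[4] F. Mehmeti and T. Spyropoulos, "Is it worth to be patient? Analysis and optimization of delayed mobile data offloading," *IEEE INFOCOM*, 2014.

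[5] H. Deng and I-H. Hou, "On the capacity-performance trade-off of online policy in delayed mobile offloading," *IEEE Trans. Wireless Commun.*, 2017.

[6] N. H. Azimi, H. Gupta, U. Paul, M. M. Buddhikot and S. Das, "Minimizing capacity requirements of cellular networks via delayed scheduling," *IEEE SECON*, 2013.

[7] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, 1974.

[8] N. Bansal, T. Kimbrel and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, 2007.

[9] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, 1997.

[10] Y. Azar, J. Naor and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[11] T. Kesselheim, M. Molinaro, K. Patton and S. Singla, "Online algorithms via minimax and posterior matching," arXiv:2608.01616, 2026.

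[12] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[13] G. Demange, D. Gale and M. Sotomayor, "Multi-item auctions," *J. Political Economy*, 1986.

[14] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal–dual approach," *Found. Trends Theor. Comput. Sci.*, 2009.

[15] R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, 2001.

## VI. Appendix

### A. Proof of Proposition IV.1

Let $f^*$ be a schedule with loads $L^*_s\le C$ and cost $Z$.

*Step 1: Invariants.* We claim that at the start of each slot, the old live requests satisfy:

- **(I1)** $z_j$ is supported on open options and has total mass $\mu_j$. Also $\sum_ja_j(s)z_j(s)\le BC$ for every $s$.
- **(I2)** $u_j\le P_j(s,\pi)$ for every open option $s$, with equality if $z_j(s)>0$.
- **(I3)** $0<u_j\le w_j\le Ku_j$.

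The claim is vacuous in the first slot. Suppose it holds at the start of some slot. Program (2) is feasible: schedule the new requests as in $f^*$, and set $o_j=\mu_j$ for the old ones. Its objective is nonnegative, so primal and dual optima exist.

The dual maximizes $\sum_j\mu_j\xi_j-BC\sum_s\lambda_s$, subject to $\xi_j\le P_j(s,\pi+\lambda)$ for open options $s$, and $\xi_j\le w_j$ for old $j$. Since $\mu_j>0$, an optimum has $\xi_j=u'_j$. Complementary slackness gives

$$\begin{aligned}z'_j(s)>0&\ \Rightarrow\ P_j(s,\pi')=u'_j,\\ o_j>0&\ \Rightarrow\ u'_j=w_j,\\ \lambda_s>0&\ \Rightarrow\ \textstyle\sum_ja_j(s)z'_j(s)=BC.\end{aligned}\tag{5}$$

By (I2), (I3) and $\pi'\ge\pi$, we have $u'_j\ge u_j$. New requests have $u'_j>0$ because $a_j(s)>0$ and $\pi'_s\ge1$. Hence the invariants hold for all live requests after stage 2. Stage 3 preserves them and removes all planned mass from the resources that close. This proves the claim.

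*Step 2: Every request is completed.* Let $\mu_j(t)$ be the pending mass at the start of slot $t$. Let $u_j(t)$ and $o_j(t)$ be the values of $u'_j$ and $o_j$ in that slot, and put $\nu_j(t)=\mu_j(t)-\mu_j(t+1)$. Sums over $t$ range over slots with $\mu_j(t)>0$. By (I1), no mass is pending after slot $d_j$, so $\sum_t\nu_j(t)=1$.

By summation by parts, the installments of $j$ total

$$\sum_{t>r_j}\mu_j(t)\log_K\frac{u_j(t)}{u_j(t-1)}=\sum_t\nu_j(t)\log_K\frac{u_j(t)}{u_j(r_j)}\ \ge\ \sum_to_j(t).$$

For the inequality, all terms are nonnegative and $\nu_j(t)\ge o_j(t)$. Moreover, by (5), $o_j(t)>0$ forces $u_j(t)=w_j=Ku_j(r_j)$.

Stage 3 books a further $\sum_t(\nu_j(t)-o_j(t))$. So the bookings total at least $1$, and each is made on an option before stage 4 of that option's slot. Therefore $\sum_sf_j(s)=1$.

*Step 3: Quotes pay for price increases.* Define

$$U_j=\sum_t\nu_j(t)u_j(t),\qquad U=\sum_jU_j .$$

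The number $U_j$ is an average of the nondecreasing quotes of $j$. So it is at most the last quote, and $w_j/K\le U_j\le w_j$.

In each slot, (5) and (I2) give

$$BC\sum_s\lambda_s=\sum_{j,s}z'_j(s)\big(P_j(s,\pi')-P_j(s,\pi)\big)\le\sum_j\mu_j(u'_j-u_j),$$

where $u_j=0$ for new requests. Let $\bar\pi$ be the final prices. Summing over slots, again by parts, we get

$$C\sum_s(\bar\pi_s-1)\le U/B. \tag{6}$$

*Step 4: Standby bounds the quotes.* Put $\sigma_s=\sum_iw_iy_i(s)/(HC)$. If $s$ lies in slot $t$, the standby amount $y_i(s)$ is part of $\nu_i(t)$, and $w_i\le Ku_i(t)$. Hence

$$C\sum_s\sigma_s\le KU/H. \tag{7}$$

We claim that for every request $j$ and every option $s$ of $j$,

$$U_j\le g_j(s)+a_j(s)(\bar\pi_s+\sigma_s). \tag{8}$$

Consider the moment just after the standby stage of $s$. There are three cases.

- If $\mu_j=0$, the last quote of $j$ was computed while $s$ was open. So $U_j\le P_j(s,\bar\pi)$.
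- If $\mu_j>0$ and $w_j\le g_j(s)+a_j(s)$, then (8) follows from $U_j\le w_j$ and $\bar\pi_s\ge1$.
- Otherwise $j$ was eligible for standby and was not exhausted. So the standby load $HC$ was filled by requests ranked at least as high as $j$, and
$$HC\,\frac{w_j-g_j(s)}{a_j(s)}\le\sum_iy_i(s)\big(w_i-g_i(s)\big)\le HC\sigma_s .$$
Thus $U_j\le w_j\le g_j(s)+a_j(s)\sigma_s$.

Multiply (8) by $f^*_j(s)$ and sum over $j$ and $s$. By (6) and (7),

$$U\le Z+\sum_sL^*_s(\bar\pi_s-1+\sigma_s)\le Z+\frac UB+\frac{KU}{H}.$$

Therefore, using (6) once more,

$$U\le Z/\delta,\qquad \bar\pi_s\le1+\frac{Z}{\delta C}\quad\text{for all }s. \tag{9}$$

*Step 5: Cost and peak.* Whenever $j$ is booked on $s$, we have $g_j(s)+a_j(s)\le w_j$. For standby this follows from the eligibility rule. For the other bookings it follows from $g_j(s)+a_j(s)\le P_j(s,\pi)=u_j\le w_j$. Since the fractions sent sum to $1$, the cost is at most $\sum_jw_j\le KU\le KZ/\delta$.

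In stage 2, if $z_j(s)>0$, then (I2) and $g_j(s)\ge0$ give

$$\frac{u'_j}{u_j}\le\frac{P_j(s,\pi')}{P_j(s,\pi)}\le\frac{\pi'_s}{\pi_s}.$$

By (I1), the installments of one slot therefore add load at most $BC\log_K(\pi'_s/\pi_s)$ to $s$. Over the day, this telescopes to $BC\log_K\bar\pi_s$. Stage 3 adds at most $(B+H)C$. Now (9) gives the bound on the peak. ∎

### B. Proof of Proposition IV.2

*Step 1: The days for (i).* Let $N_i=(E+F)^i$. A level-$0$ block is one slot, called a *leaf*. A level-$i$ block is a *lead-in* of $EN_{i-1}$ slots followed by $F$ level-$(i-1)$ blocks, its *children*. It has $N_i$ slots and $F^i$ leaves. The horizon is a level-$m$ block $J_m$.

To *activate* a level-$i$ block, release in its first slot one request for each of its leaves $d$. This request has deadline $d$ and volume $G_i$, with $S(t)=1$ for $t<d$ and $S(d)=1/G_i$. It creates load $G_i$ if sent early and load $1$ if sent at its deadline. Our days are obtained by activating a chain $J_m\supset\dots\supset J_k$, where $k\ge1$ and each block is a child of the previous one.

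Each such day has a schedule of peak at most $1$. For $i>k$, take the requests released by $J_i$ whose deadlines lie in $J_{i-1}$, and spread them evenly over the lead-in of $J_i$. The load there is $G_iF^{i-1}/(EN_{i-1})\le1$. Send all other requests at their deadlines. A leaf then receives only the request of the smallest activated block containing it. The lead-ins are disjoint and contain no leaves.

*Step 2: Proof of (i).* The *backlog* of a block is measured at its start. It is the sum of the unsent fractions of previously released requests with deadlines in that block. We choose the chain inductively, and write $F^ib_i$ for the backlog of $J_i$. Thus $b_m=0$.

Given $J_m,\dots,J_i$ with $i\ge1$, run the policy on the day that activates exactly these blocks. Once $J_i$ is activated, the unsent fractions with deadlines in $J_i$ total $F^i(b_i+1)$. Sending a fraction $\varphi$ of any of these requests early creates load at least $G_i\varphi$, and the total load during $J_i$ is at most $\rho N_i$. So the backlogs of the children total at least $F^i(b_i+1)-\rho N_i/G_i$.

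Let $J_{i-1}$ be the child with the largest backlog. Then

$$b_{i-1}\ge b_i+1-\rho\,(1+E/F)^i/G_i .$$

Because the policy is online, activating $J_{i-1}$ does not change this backlog. Finally, the backlog of the leaf $J_0$ must be sent in that slot. Hence

$$\rho\ge b_0\ge m-\rho\sum_{i=1}^m(1+E/F)^i/G_i,$$

which is (3).

*Step 3: The days for (ii).* Let $n=m^2F^m$. We use nested sets of cells $D_1\supset\dots\supset D_{m+1}$ with $|D_i|=F^{m+1-i}$. In slot $i\le m$, release a *group* $(i,d)$ for every $d\in D_i$.

The group has one request for each of the $n$ cells. The user of that request is in that cell during slot $i$, and in cell $d$ afterwards. Each request has volume $1/|D_{i+1}|$ and deadline $m+1$, with $S(t)=1$ for $t\le m$ and $S(m+1)=|D_{i+1}|/n$. So the group has total volume $X_i=n/|D_{i+1}|=m^2F^i$, and creates load $1$ if sent at the deadline.

In hindsight, send group $(i,d)$ in slot $i$ if $d\in D_{i+1}$, and at the deadline otherwise. Every cell has load $1$ in each of the first $m$ slots, and receives at most one group in the last slot. Hence the peak is $1$ and the volume is at most $n(m+1)$.

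*Step 4: Proof of (ii).* We may assume $\rho\le m$. Run the policy with $C=1$, and let $Y_i$ be its total load in slot $i$. Let $\varphi_i(d)$ be the fraction of group $(i,d)$ that it sends in slot $i$. The average of $\varphi_i$ over $D_i$ is at most $Y_i/(X_i|D_i|)=Y_i/(nF)$.

After slot $i$, let $D_{i+1}$ consist of the $|D_i|/F$ cells of $D_i$ with the smallest values of $\sum_{k\le i}\varphi_k(d)$. This choice does not raise the average of that sum. By induction, the single cell $d^*\in D_{m+1}$ satisfies

$$\sum_{i=1}^m\varphi_i(d^*)\le\frac1{nF}\sum_{i=1}^mY_i\le\frac{(m+1)\min\{\rho,\beta\}}{F}.$$

The last inequality uses both guarantees of the policy, which give $\sum_iY_i\le\rho nm$ and $\sum_iY_i\le\beta n(m+1)$.

After their release slots, the groups $(i,d^*)$ can use only cell $d^*$. Before the deadline, that cell carries volume at most $\rho m\le m^2\le X_1$. So it removes fractions of these $m$ groups that total at most $1$. The rest is sent in cell $d^*$ in slot $m+1$, which gives (4). ∎

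### C. Proof of Theorem IV.1

Let $b=\min\{\beta,\ln M\}$.

*Step 1: Upper bounds.* With $g=0$, we have $Z=Y\le MC$ in Proposition IV.1. If $b\to\infty$, put $\varepsilon=1/\ln b$ and choose

$$B=\frac1{1-2\varepsilon},\qquad H=\varepsilon^2b,\qquad K=\varepsilon^3b .$$

For large $b$ these values are admissible, with $\delta=\varepsilon$ and $K/\delta\le\beta$. Moreover, $B+H=o(\ln M/\ln b)$ and

$$B\log_K(1+M/\varepsilon)=(1+o(1))\ln M/\ln b .$$

For fixed $\beta>1$, fix $K\in(1,\beta)$ and take constants $B,H$ so large that $\delta\ge K/\beta$. The overhead is then $O(\ln M)$.

*Step 2: Lower bounds in (i) and (ii).* Apply (4) with

$$F=\lceil4b(1+\ln b)\rceil,\qquad m=\Big\lfloor\frac{\ln M-4\ln\ln M}{\ln F}\Big\rfloor .$$

Then $m\le\ln M$ and $m\to\infty$. For large $M$, the network has $m^2(m+1)F^m\le M$ resources. Since $\min\{m,\beta\}\le b$,

$$\rho^*(M,\beta)\ge m-1-\frac{m+1}{4(1+\ln b)} .$$

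This is $(1-o(1))\ln M/\ln b$ if $b\to\infty$, and $\Omega(\ln M)$ for fixed $\beta$.

*Step 3: Proof of (iii).* Apply (3) with $E=F=\lceil\ln M\rceil$, $G_i=2^{i-1}F$ and $m=\lfloor\ln M/\ln(2F)\rfloor$. The days fit in $M$ slots, and

$$\rho\ge\frac{m}{1+2m/F}=(1-o(1))\frac{\ln M}{\ln\ln M}.\qquad∎$$

### D. Proof of Theorem IV.2

We use the classical property of EDF [7]. Suppose divisible jobs have fixed sizes and windows of consecutive slots. Suppose also that, for every interval $I$, the jobs whose windows lie in $I$ have total size at most $R|I|$. Then EDF at rate $R$ per slot finishes every job within its window.

*(i)* A schedule of peak at most $C$ has $\sum_jx_jf_j(t)\le C/\kappa$ in every slot. So the condition holds for sizes $x_j$ and $R=C/\kappa$. Since $S_j\le1$, running EDF on these sizes gives peak at most $C/\kappa$.

*(ii)* For an integer $m\ge1/\kappa$, apply (3) with $E=m$, $F=m^3$ and all $G_i=1/\kappa$. For $T\ge(m+m^3)^m$, we get

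$$\rho_1(T,\kappa)\ge\frac{m}{1+m\kappa e^{1/m}} .$$

The right side tends to $1/\kappa$ as $m\to\infty$, and all requests used have $S_j(d_j)=\kappa$.

*(iii)* The upper bound follows from (i) and Theorem IV.1. For the lower bound, take $m=\lfloor\ln T/(3\ln\ln T)\rfloor$, $E=m$, $F=m^2$ and all $G_i=G=\min\{1/\kappa,m\}$. For large $T$, we have $(m+m^2)^m\le T$. Then (3) gives $\rho\ge m/(1+em/G)\ge G/(1+e)$. ∎

### E. Proof of Theorem IV.3

*Step 1: The policy.* Let $v_j=x_jS_j(d_j)$ and

$$W_j=\{t\in[r_j,d_j]:S_j(t)\le\beta S_j(d_j)\}.$$

This is an interval of some length $\ell_j\ge1$ ending at $d_j$. Run EDF at rate $R=\beta^2C/(\beta-1)$ on jobs with sizes $\beta v_j$ and windows $W_j$.

Within $W_j$ we have $a_j(t)\le\beta v_j$. So the peak is at most $R$, and the volume is at most $\beta\sum_jv_j\le\beta Y$. It remains to check the EDF condition.

*Step 2: Early service is exponentially expensive.* Let $I$ be an interval of $\ell$ slots starting at $t_0$, and let $W_j\subseteq I$. Consider a slot $t=t_0-1-k\ge r_j$, where $k\ge0$.

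The function $h(i)=\ln\big(S_j(d_j-i)/S_j(d_j)\big)$ is convex by hypothesis, and $h(0)=0$. Since $d_j-\ell_j\ge t_0-1\ge r_j$, the slot $d_j-\ell_j$ is an option outside $W_j$. Hence $h(\ell_j)>\ln\beta$, and convexity gives $h(i)\ge(i/\ell_j)\ln\beta$ for $\ell_j\le i\le d_j-r_j$. As $d_j-t\ge\ell_j+k$ and $\ell_j\le\ell$,

$$a_j(t)\ge v_j\,\beta^{1+k/\ell}. \tag{10}$$

*Step 3: The EDF condition.* Let $f^*$ have peak at most $C$. It sends each request with $W_j\subseteq I$ either inside $I$, where $a_j(t)\ge v_j$, or before $I$, where (10) applies. Therefore

$$\sum_{j:W_j\subseteq I}v_j=\sum_t\sum_{j:W_j\subseteq I}v_jf^*_j(t)\le C\ell+C\sum_{k\ge0}\beta^{-1-k/\ell}\le\frac{\beta}{\beta-1}\,C\ell .$$

The last step uses $1-\beta^{-1/\ell}\ge(1-1/\beta)/\ell$, which follows from the concavity of $x\mapsto1-\beta^{-x}$. Multiplying by $\beta$ shows that these jobs have total size at most $R\ell$. ∎

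### F. Proof of Corollary IV.1

*Step 1: Scaling.* By (1), the bill of request $j$ is $\theta\gamma_jx_j^\theta$ and its net-utility is $(1-\theta)\gamma_jx_j^\theta$. Multiplying the price by $\Lambda^{1-\theta}$ divides every volume by $\Lambda$. It therefore divides every bill and every net-utility by $\Lambda^\theta$.

*Step 2: Guarantees in (i) and (ii).* Let the common capacity be $C$. Suppose the clairvoyant provider charges $p$, and has income $Q$ and volume $Y$ on a given day. Given a $(\rho,\beta)$-policy, put $\Lambda=\max\{\rho,\beta^{1/(1-\theta)}\}$ and charge $\Lambda^{1-\theta}p$.

The clairvoyant fractions now have peak at most $C/\Lambda$ and volume $Y/\Lambda$. Run the policy with parameter $C/\Lambda$. Its peak is at most $C$, and its volume is at most $\beta Y/\Lambda\le\Lambda^{-\theta}Y$. So its revenue is at least $\Lambda^{-\theta}(Q-\eta Y)$.

For (i), take $\beta=(\ln M)^{(1-\theta)/2}$ in Theorem IV.1, which gives $\Lambda=O(\ln M/\ln\ln M)$. For (ii), take $(\rho,\beta)=(4,2)$, which gives $\Lambda=4$.

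*Step 3: Optimality in (i).* Let $\eta=0$ and $C=1$. Take the days of Proposition IV.2(i), with $\gamma_j$ chosen so that price $1$ induces the stated volumes. The clairvoyant provider can charge $1$.

An online provider that charges $\Lambda^{1-\theta}$ and respects its capacity yields a policy with peak at most $\Lambda$ on the unscaled days. Hence $\Lambda\ge\rho_0$, where $\rho_0$ is the right side of (3). On every day, its revenue is at most $\rho_0^{-\theta}Q$, where $Q$ is the income at price $1$. The parameters used for Theorem IV.1(iii) give the claim.

*Step 4: Proof of (iii).* In Step 3, use instead the parameters of Theorem IV.2(ii), with $m$ so large that $\rho_0^{-\theta}\le(1+\varepsilon)\kappa^\theta$.

If the same users have no WiFi, so that $S_j\equiv1$, then by (1) the price $\kappa^\theta$ induces $\kappa$ times the stated volumes. By the proof of Theorem IV.2(i), EDF serves these online with capacity $1$. The resulting revenue is $R_0=\kappa^\theta Q$. Thus the clairvoyant provider earns $Q=\kappa^{-\theta}R_0$, and every online provider earns at most $\rho_0^{-\theta}Q\le(1+\varepsilon)R_0$. ∎
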